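# Overhearing and the Learnability of Information Design from Aggregate Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A sender repeatedly signals to several classes of receivers over channels that the classes may share. The receivers play the equilibrium of a congestion game that the sender does not know. The sender's reward is linear in the class loads, but it observes only their sum, with Gaussian noise. For every channel architecture and every nonzero objective, we determine up to logarithmic factors the minimax regret against the best feasible signaling scheme. The result covers monotone games on at least two services, with polynomial congestion costs and smooth nonparametric responses. Under any fixed positive bound on congestion sensitivity, regret is linear if some class hears all the channels of a class that the sender values differently. Otherwise it is $\widetilde\Theta(T^{2/3})$, or $\widetilde\Theta(\sqrt T)$ when all classes are valued alike. The upper bounds come from occasionally redrawing the messages of one group, which makes equilibrium values estimable without a model of the receivers. Against a finite library of schemes, this method needs no polynomial or higher-order smoothness assumption and allows the game to change every round. For the worst-case objective, we also find the sharp dependence on congestion sensitivity. Without congestion, every objective is learnable exactly when the classes hear distinct sets of channels. With congestion, these sets must be pairwise incomparable.

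## 1 Introduction

A transit operator posts crowding advisories on station displays and sends further advisories to the subscribers of its app. It values the trips of subscribers and other riders differently, but its turnstiles count them together. The operator can inform the subscribers alone, so one might expect enough experimentation to separate the two groups. However, subscribers also read the displays. They can predict what the other riders will do and adjust to the resulting crowding. We ask which arrangements of channels allow such an operator to learn its best signaling scheme, and at what regret.

Anonymous (2026) introduced this form of repeated Bayesian persuasion (Kamenica & Gentzkow, 2011), with class-weighted rewards and aggregate feedback. In that work, the sender knows the utilities and a finite list of types, and chooses from a finite library of experiments. Public signals can force linear regret, while private signals achieve at most logarithmic regret at each population of one two-class game. For general games, its positive result is local identification under a rank condition, verified near zero externality. This leaves open whether targeting suffices in general and how much targeting is needed.

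We answer both questions in a model where the types, the utilities and the congestion costs are all unknown, and the benchmark is the best of all experiments that the channels can implement. Say that one class *overhears* another if it hears all of that class's channels. Our contributions are the following.

1. **A classification of architectures and objectives.** In smooth monotone congestion games with a linear sender objective, minimax regret is linear exactly when some class overhears a differently valued class. In the remaining cases it has order $T^{2/3}$ or $\sqrt T$, up to logarithms (Theorem 1). The learnability criterion also holds for Lipschitz games (Corollary 2). No rank condition or weak-externality assumption is needed.

2. **Model-free evaluation of equilibrium rewards.** When no class overhears a differently valued class, a rarely resampled message gives a nearly unbiased estimate of every candidate experiment's value, up to a common shift (Lemma 1). This yields an efficient policy against a finite library under changing games (Theorem 2). It also yields a rate-optimal, though inefficient, policy against all experiments (Theorem 3).

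3. **The cost of strategic interaction.** Let $\lambda$ bound the receivers' sensitivity to congestion. For the worst-case objective and up to logarithms, regret has order $\sqrt T+\lambda^{1/3}T^{2/3}$ with incomparable channel sets, $T^{2/3}+\lambda T$ with distinct sets of which some are nested, and $T$ with a repeated set (Theorem 4). Games with quadratic utilities already attain these lower bounds.

## 2 Related Work

The closest work is Anonymous (2026), from which we take the feedback model and the comparison of each architecture with its own oracle. That paper shows that indistinguishable populations must share an optimal experiment, and computes instance-dependent constants in its canonical game. We study minimax rates, and our obstruction persists when the sender can give the classes different information.

Babichenko et al. (2022) and Galperti & Perego (2025) study persuasion over shared channels or networks when the game is known. The overhearing relation is their information-dominance order, and the use of secret sharing to implement experiments is theirs. They characterize what a sender can achieve. We show that the same order determines what it can learn from aggregates.

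Online multi-receiver persuasion assumes that receivers impose no externalities on one another (Castiglioni et al., 2021; Bernasconi et al., 2023). Bacchiocchi et al. (2024) allow unknown utilities for one receiver, and Alanqary et al. (2026) learn to issue recommendations in unknown games. These senders observe individual actions or types. Ours observes neither its reward nor the behavior of any class.

The rates $\sqrt T$, $T^{2/3}$ and $T$ are those of finite and linear partial monitoring (Bartók et al., 2014; Kirschner et al., 2023). Those classifications do not apply here, because both the experiments and the games form infinite-dimensional families and feedback is nonlinear. With infinitely many outcomes, every exponent between $1/2$ and $1$ can occur (Lattimore, 2022). Foster et al. (2023) give general complexity bounds for decision making with hidden rewards.

Wager & Xu (2021) use perturbations too small to disturb a market equilibrium, and estimate gradients from individual responses. Our perturbation is large but rare, and compares distant equilibria from aggregate data. The analysis also uses label-efficient exponential weights (Auer et al., 2002; Cesa-Bianchi et al., 2005), likelihood confidence sets (Liu et al., 2022), pair selection from dueling bandits (Saha, 2021), and the elliptical potential argument (Abbasi-Yadkori et al., 2011). Evaluating a candidate model at the true equilibrium beliefs is in the spirit of Hotz & Miller (1993).

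## 3 Information Design over Shared Channels

The state $\omega$ lies in a finite set $\Omega$ with $|\Omega|\ge2$ and has a known full-support prior $\nu$. There are $G\ge2$ nonatomic classes and $n\ge2$ services. Write $|\cdot|$ for the Euclidean norm and $\mathbb B$ for the closed unit ball of $\mathbb R^n$.

**Architecture.** Class $g$ hears a nonempty finite set of channels $\mathcal C_g$. It overhears $h$, written $g\succeq h$, if $\mathcal C_g\supseteq\mathcal C_h$. An experiment $\gamma$ draws a finitely supported message profile $M=(M_1,\dots,M_G)$ given $\omega$. It is *feasible* if $M_h$ is a function of $M_g$ whenever $g\succeq h$. These are exactly the experiments that the channels implement (Appendix A.1). Public experiments are always feasible.

**Game.** A game $\theta=(F_1,\dots,F_G,\psi)$ consists of responses $F_g:\Delta(\Omega)\times\mathbb B\to\mathbb B$ and a congestion cost $\psi:\Omega\times G\mathbb B\to\mathbb B$. Class $g$ generates load $F_g(\mu,z)$ when its posterior is $\mu$ and its expected cost vector is $z$. Let $\mu_g$ be the posterior given $M_g$, and let $\mathbb E_g=\mathbb E[\,\cdot\mid M_g]$. Equilibrium loads satisfy

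$$X_g=F_g\big(\mu_g,\mathbb E_g\psi(\omega,L)\big),\qquad L=\sum_gX_g. \tag{1}$$

Fix $A,\Lambda\ge1$, an integer $D\ge1$, and $\lambda\in[0,\Lambda]$. We use three assumptions.

- **(A1) Monotone costs.** Each $\psi(\omega,\cdot)$ is 1-Lipschitz, and $\langle\psi(\omega,L)-\psi(\omega,L'),L-L'\rangle\ge0$.
- **(A2) Bounded congestion aversion.** For all $\mu,z,z'$,
$$|F_g(\mu,z)-F_g(\mu,z')|^2\le-\lambda\langle F_g(\mu,z)-F_g(\mu,z'),z-z'\rangle.$$
- **(A3) Smoothness.** Each $\psi(\omega,\cdot)$ is a polynomial of degree at most $D$. Each $F_g$ is smooth, and for every $j\ge1$ its $j$th derivative in any unit direction has norm at most $A^j(j!)^2$.

Assumption (A2) makes $F_g$ $\lambda$-Lipschitz in $z$, so $\lambda=0$ means no externality. It holds whenever $-\partial_zF_g$ is symmetric and positive semidefinite with norm at most $\lambda$. Under (A1)–(A2), equation (1) has a unique solution (Lemma 2).

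Let $\mathcal G_\lambda$ be the family of games satisfying (A1)–(A3). For suitable $A$ and $\lambda$, it contains logit populations with arbitrary taste distributions and bounded sensitivities to the state and to congestion. After rescaling, this includes the receiver game in the nonlinear benchmark of Anonymous (2026). Every $F_g$ is consistent with expected utility: receivers can forecast the state and the cost under quadratic loss, with their load determined by the forecast.

**Sender.** The sender has a known objective $r=(r_g)$, with $r_g:\Omega\to\mathbb B$. Writing $r_g(\mu)=\sum_\omega\mu(\omega)r_g(\omega)$, its value is

$$V_\theta(\gamma)=\sum_g\mathbb E\langle r_g(\omega),X_g\rangle=\sum_g\mathbb E\langle r_g(\mu_g),X_g\rangle .$$

In round $t$, the sender commits to a feasible $\gamma_t$, and a fresh cohort plays (1). The sender sees the state, its own random draws, and $Z_t=L_t+\mathcal N(0,\tau^2I)$, with independent noise and $\tau>0$. It knows $A,D,\lambda,\tau$ but not $\theta$. Let $V^\star_\theta$ be the supremum of $V_\theta$ over all feasible experiments, and put

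$$\Delta_\theta(\gamma)=V_\theta^\star-V_\theta(\gamma),\qquad \mathfrak R_T(r,\lambda)=\inf_\pi\sup_{\theta\in\mathcal G_\lambda}\mathbb E^\pi_\theta\sum_{t=1}^T\Delta_\theta(\gamma_t).$$

Throughout, $T\ge2$ and $\|\cdot\|$ is the $L^2$ norm under the experiment in question. Positive constants $c,C$ may depend on the architecture and on $\nu,n,A,D,\Lambda,\tau$. In Theorem 1 and Appendix C, they may also depend on $r$ and $\lambda$. A tilde hides powers of $\log T$.

## 4 Overhearing and Decision Learnability

Call an objective *compatible* with the architecture if $r_g=r_h$ whenever $g\succeq h$.

**Theorem 1 (Classification).** *Fix an architecture, a nonzero objective $r$, and $\lambda>0$. Then*

$$\mathfrak R_T(r,\lambda)=\begin{cases}\widetilde\Theta(\sqrt T),& r_1=\dots=r_G,\\[2pt] \widetilde\Theta(T^{2/3}),& r\text{ is compatible and the }r_g\text{ are not all equal},\\[2pt] \Theta(T),& r\text{ is not compatible}.\end{cases}$$

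Theorem 3 gives the sublinear upper bounds, and Appendix C proves the lower bounds.

The linear case arises because an overhearing class can offset part of another class's load. Suppose $1\succeq2$. Take a small smooth map $x$ and a small symmetric positive semidefinite matrix $B$, and set

$$\psi=L/G,\qquad F_1(\mu,z)=-GBz,\qquad F_2(\mu,z)=(I+B)x(\mu),$$

with all other responses zero. Class 1 knows $\mu_2$. Under every feasible experiment, the solution of (1) is therefore

$$X_1=-Bx(\mu_2),\qquad X_2=(I+B)x(\mu_2),\qquad L=x(\mu_2). \tag{2}$$

No experiment reveals anything about $B$, although $B$ determines how the load is divided. Giving class 1 more private channels does not help.

**Corollary 1 (Channels needed for learning).** *For $\lambda>0$, every objective has sublinear minimax regret if and only if the sets $\mathcal C_g$ are pairwise incomparable. The fewest channels that allow this is the least $j$ with $\binom{j}{\lfloor j/2\rfloor}\ge G$.*

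The count follows from Sperner's theorem. Babichenko et al. (2022) obtain the same count for reproducing private persuasion in a known game. Corollary 1 shows that it is needed even to compete with the architecture's own optimum.

## 5 Learning by Resampling Messages

Assume that $r$ is compatible. Partition the classes into $m$ *tiers* of equal reward, and write $r_J$ for the reward of tier $J$.

Switching between two experiments changes congestion, and hence changes the behavior of every tier at once. To isolate one tier, the sender needs that tier to play one equilibrium while the others play another. The following experiment arranges this while keeping all beliefs Bayesian.

**Resampled mixture.** Given feasible $\gamma_1,\dots,\gamma_N$, positive weights $p$ summing to one, and $\varepsilon\in(0,1]$, define $\sigma$ as follows.

1. Draw $I\sim p$ independently of $\omega$, and then $M\sim\gamma_I(\cdot\mid\omega)$. Draw a second pair $(I',M')$ in the same way, independently given $\omega$.
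2. With probability $1-\varepsilon$, send $(I,M_g)$ to every class $g$.
3. Otherwise *resample*: choose a uniform tier $J$, send $(I',M'_g)$ to the classes in $J$, and send $(I,M_g)$ to the rest.

Receivers know this rule but are not told whether resampling occurred.

**Lemma 1 (Model-free value estimates).** *Let $r$ be compatible and let $\theta$ satisfy (A1)–(A2). Then $\sigma$ is feasible, and there are numbers $\widetilde V_\theta(i)$ and $b_\theta$ such that:*

*(a) $V_\theta(\sigma)=\sum_ip_i\widetilde V_\theta(i)$;*

*(b) $|\widetilde V_\theta(i)-V_\theta(\gamma_i)|\le2G\lambda\varepsilon$, and the difference is zero if $m=1$;*

*(c) $m\,\mathbb E[\langle r_J(\omega),L\rangle\mid\text{resampling},\,I'=i]=\widetilde V_\theta(i)+b_\theta$.*

Appendix A.3 gives the proof. The left side of (c) can be estimated from feedback, and the shift $b_\theta$ cancels in comparisons. The bias costs order $\lambda\varepsilon T$, while learning from an $\varepsilon$ fraction of the rounds costs order $\sqrt{T/\varepsilon}$. Balancing these terms gives the next two results.

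**Theorem 2 (Finite library and changing games).** *Let $r$ be compatible and let $\gamma_1,\dots,\gamma_N$ be feasible, with $N\ge2$. Put $H=5(G+2\tau\sqrt{\log T})\sqrt{N\log N}$. There is a policy playing resampled mixtures $\sigma_t$ such that, for every fixed sequence of games $\theta_t$ satisfying (A1)–(A2),*

$$\max_i\ \mathbb E\sum_{t=1}^T\big[V_{\theta_t}(\gamma_i)-V_{\theta_t}(\sigma_t)\big]\le3G\big(H\sqrt T+\lambda^{1/3}H^{2/3}T^{2/3}\big).$$

This policy maintains $N$ weights and never computes an equilibrium. Its bound does not depend on the numbers of states, services or types.

**Corollary 2 (Lipschitz games).** *Let $\lambda>0$, and replace (A3) by the requirement that each $F_g$ is $A$-Lipschitz in $\mu$. Minimax regret against all feasible experiments is $o(T)$ if and only if $r$ is compatible.*

Under (A3), competing with all experiments costs only logarithmic factors.

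**Theorem 3 (All feasible experiments).** *Let $r$ be compatible, $k=|\Omega|\binom{n+D}{D}$, and $H=(\log T)^{2k+1}$. Then*

$$\mathfrak R_T(r,\lambda)\le C\big(H\sqrt T+\lambda^{1/3}H^{2/3}T^{2/3}\big).$$

*If all $r_g$ are equal, the second term can be omitted.*

The policy finds the two plausible games that disagree most about each other's optimal experiments, and plays a resampled mixture of those experiments. Lemma 1 turns this disagreement into a difference in predicted aggregate loads. Predicted loads are nonlinear in the game, but their error is comparable to a residual that is linear in the unknown responses. A potential argument bounds the sum of these residuals. Appendix B proves all three statements.

## 6 Quadratic Games and the Cost of Externalities

We now let $\lambda$ vary with the horizon and take the worst objective.

**Theorem 4 (Dependence on congestion sensitivity).** *Uniformly over $\lambda\in[0,\Lambda]$,*

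$$\sup_r\mathfrak R_T(r,\lambda)=\begin{cases}\widetilde\Theta\big(\sqrt T+\lambda^{1/3}T^{2/3}\big),&\text{the }\mathcal C_g\text{ are pairwise incomparable},\\[2pt] \widetilde\Theta\big(T^{2/3}+\lambda T\big),&\text{they are distinct, and one contains another},\\[2pt] \Theta(T),&\text{two of them are equal}.\end{cases}$$

Congestion thus moves private architectures from $\sqrt T$ to $T^{2/3}$, and nested architectures from $T^{2/3}$ to $T$.

The lower bounds use a three-parameter family in which only classes 1 and 2 and the first service are active. Fix a nonzero $\zeta\in\mathbb R^\Omega$ with $\mathbb E\zeta(\omega)=0$ and $|\zeta|\le1/5$. Let $\bar\beta=\lambda/(2G\Lambda)$. For $|\alpha_g|\le2$ and $\beta\in[0,\bar\beta]$, the two classes have unit mass and choose real actions $a$ with utilities

$$u_1=(1+\beta)\alpha_1\zeta(\omega)a-\tfrac12a^2-\beta aL,\qquad u_2=(1+\beta)\alpha_2\zeta(\omega)a-\tfrac12a^2 .$$

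With $\psi=L/G$, their linear responses define a game in $\mathcal G_\lambda$. Let $r_g=w_g\zeta$ on the first service, and write $\xi_g=\mathbb E_g\zeta$. The first-order conditions give $X_2=(1+\beta)\alpha_2\xi_2$ and $X_1=\alpha_1\xi_1-\beta\alpha_2\mathbb E_1\xi_2$. Hence

$$\begin{aligned}L&=\alpha_1\xi_1+\alpha_2\xi_2+\beta\alpha_2(\xi_2-\mathbb E_1\xi_2),\\ V&=w_1\alpha_1\|\xi_1\|^2-w_1\beta\alpha_2\,\mathbb E[\xi_1\xi_2]+w_2(1+\beta)\alpha_2\|\xi_2\|^2.\end{aligned} \tag{3}$$

The congestion slope $\beta$ affects feedback only through the error that class 1 makes in predicting class 2. Overhearing removes this error, and resampling creates it. Appendix D completes the proof.

## 7 Discussion

The ability to target a class does not by itself make aggregate feedback sufficient. For each pair of differently valued classes, each class must hear a channel that the other does not. In the transit example, adding the app to the displays suffices if riders ignore crowding. If they react to it in an unknown way, the operator also needs a channel that subscribers do not hear.

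These are worst-case statements, and a sender with a known parametric model may do better. The objective is linear in class loads and includes no signaling costs. Receivers play the equilibrium immediately, and (A2) excludes the discontinuous responses of finitely many exactly optimizing types with discrete actions. The logarithmic factors in Theorem 3 grow quickly with the dimension, and we do not give an efficient implementation of its policy.

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

A. Alanqary, Z. Baba, M. Wu, and A. M. Bayen. Learning to recommend in unknown games. arXiv:2602.16998, 2026.

Anonymous. Information architecture and decision learnability in strategic populations. Submission to ICLR 2027, 2026.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 2002.

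Y. Babichenko, I. Talgam-Cohen, H. Xu, and K. Zabarnyi. Multi-channel Bayesian persuasion. *ITCS*, 2022. arXiv:2111.09789.

F. Bacchiocchi, M. Bollini, M. Castiglioni, A. Marchesi, and N. Gatti. Online Bayesian persuasion without a clue. *NeurIPS*, 2024.

G. Bartók, D. P. Foster, D. Pál, A. Rakhlin, and C. Szepesvári. Partial monitoring—classification, regret bounds, and algorithms. *Mathematics of Operations Research*, 39(4), 2014.

M. Bernasconi, M. Castiglioni, A. Celli, A. Marchesi, F. Trovò, and N. Gatti. Optimal rates and efficient algorithms for online Bayesian persuasion. *ICML*, 2023.

M. Castiglioni, A. Marchesi, A. Celli, and N. Gatti. Multi-receiver online Bayesian persuasion. *ICML*, 2021.

N. Cesa-Bianchi, G. Lugosi, and G. Stoltz. Minimizing regret with label efficient prediction. *IEEE Transactions on Information Theory*, 51(6), 2005.

D. J. Foster, D. P. Foster, N. Golowich, and A. Rakhlin. On the complexity of multi-agent decision making: From learning in games to partial monitoring. *COLT*, 2023.

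S. Galperti and J. Perego. Games with information constraints: Seeds and spillovers. *Theoretical Economics*, 20:667–711, 2025.

V. J. Hotz and R. A. Miller. Conditional choice probabilities and the estimation of dynamic models. *Review of Economic Studies*, 60(3), 1993.

E. Kamenica and M. Gentzkow. Bayesian persuasion. *American Economic Review*, 101(6), 2011.

J. Kirschner, T. Lattimore, and A. Krause. Linear partial monitoring for sequential decision making: Algorithms, regret bounds and applications. *JMLR*, 24(346), 2023.

T. Lattimore. Minimax regret for partial monitoring: Infinite outcomes and Rustichini's regret. *COLT*, 2022.

Q. Liu, A. Chung, C. Szepesvári, and C. Jin. When is partially observable reinforcement learning not scary? *COLT*, 2022.

L. Rodino. *Linear Partial Differential Operators in Gevrey Spaces*. World Scientific, 1993.

A. Saha. Optimal algorithms for stochastic contextual preference bandits. *NeurIPS*, 2021.

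S. Wager and K. Xu. Experimenting in equilibrium. *Management Science*, 67(11), 2021.

## A Equilibrium and Resampling

### A.1 Implementing feasible experiments

Any signal sent over the channels defines a feasible experiment, with $M_g$ the list of symbols on $\mathcal C_g$.

For the converse, we use secret sharing as in Babichenko et al. (2022). Encode each $M_h$ in a finite cyclic group. Independently for each $h$, place one share on each channel in $\mathcal C_h$, uniformly subject to the shares summing to $M_h$. If $g\not\succeq h$, class $g$ misses a share, so the shares of $M_h$ that it sees are independent noise. If $g\succeq h$, it learns $M_h$, which is a function of $M_g$.

The view of class $g$ therefore determines $M_g$ and is conditionally independent of $(\omega,M)$ given $M_g$. A solution of (1) remains a solution under the channel signal, and it is unique by the next lemma.

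### A.2 Stability

For a profile $Y=(Y_g)$, write $\|Y\|^2=\sum_g\|Y_g\|^2$. Games in this appendix satisfy (A1)–(A2).

**Lemma 2 (Stability under forecast errors).** *Equation (1) has a unique solution $X$. Suppose $Y_g=F_g(\mu_g,z_g)$, where $z_g\in\mathbb B$ is a function of $M_g$. Put $L^Y=\sum_gY_g$ and $\eta_g=z_g-\mathbb E_g\psi(\omega,L^Y)$. Then $\|Y-X\|\le\lambda\|\eta\|$.*

*Proof.* Message sets are finite, so Brouwer's theorem gives a solution $X$. Apply (A2), take expectations, and sum over $g$. Since $Y_g-X_g$ is a function of $M_g$, the operators $\mathbb E_g$ can be dropped inside the inner products. This gives

$$\|Y-X\|^2\le-\lambda\,\mathbb E\langle L^Y-L,\psi(\omega,L^Y)-\psi(\omega,L)\rangle-\lambda\sum_g\mathbb E\langle Y_g-X_g,\eta_g\rangle .$$

The first term is nonpositive by (A1). The second is at most $\lambda\|Y-X\|\|\eta\|$. Taking $\eta=0$ proves uniqueness. □

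**Lemma 3 (Comparing two games).** *Fix an experiment. Let $(X,L)$ and $(X',L')$ be the equilibria of $\theta$ and $\theta'=(F',\psi')$. Put*

$$Y_g=F'_g\big(\mu_g,\mathbb E_g\psi'(\omega,L)\big),\qquad U=\sum_g(Y_g-X_g).$$

*Then $\|X'-Y\|\le\lambda\sqrt G\,\|U\|$ and*

$$(1+G\lambda)^{-1}\|U\|\le\|L'-L\|\le(1+G\lambda)\|U\|.$$

*Proof.* Apply Lemma 2 in the game $\theta'$. Here $L^Y=L+U$, so $\|\eta_g\|\le\|U\|$. This proves the first claim. It also gives $\|L'-L-U\|\le G\lambda\|U\|$, and hence the upper bound.

The Lipschitz bounds on $F'_g$ and $\psi'$ give $\|X'_g-Y_g\|\le\lambda\|L'-L\|$. Thus $\|L'-L-U\|\le G\lambda\|L'-L\|$, which proves the lower bound. □

### A.3 Proof of Lemma 1

If $g\succeq h$, compatibility places $g$ and $h$ in one tier. Their messages then come from the same draw of the same feasible experiment, so $\sigma$ is feasible.

The joint law of $\omega$ and the message of class $g$ is that of $(\omega,(I,M_g))$, whether or not resampling occurs. On receiving $(i,M_g)$, class $g$ therefore has the same posterior on $\omega$ as under $\gamma_i$, and it assigns probability $\varepsilon$ to resampling.

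Let $\widetilde X_g(i,M_g)$ be its equilibrium load under $\sigma$, and define

$$\widetilde V_\theta(i)=\sum_g\mathbb E_{\gamma_i}\langle r_g(\omega),\widetilde X_g(i,M_g)\rangle .$$

Part (a) follows from the joint law just described.

For (b), regard $Y_g=\widetilde X_g(i,M_g)$ as a profile under $\gamma_i$. Without resampling, all classes share the label $i$ and the load is $L^Y$. The cost forecast that generates $Y_g$ is therefore

$$z_g=(1-\varepsilon)\,\mathbb E_{\gamma_i}[\psi(\omega,L^Y)\mid M_g]+\varepsilon z'_g,\qquad z'_g\in\mathbb B .$$

Lemma 2 applies with $|\eta_g|\le2\varepsilon$. It gives $\sum_g\|Y_g-X_g\|\le2G\lambda\varepsilon$, where $X$ is the equilibrium under $\gamma_i$. If $m=1$, resampling replaces the entire profile, so $\eta=0$.

For (c), condition on resampling, on $I'=i$, and on the tier $J$. Then

$$L=\sum_{g\in J}\widetilde X_g(i,M'_g)+\sum_{g\notin J}\widetilde X_g(I,M_g).$$

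Take the expected inner product with $r_J(\omega)$ and sum over the $m$ tiers. The first terms add up to $\widetilde V_\theta(i)$. The second terms do not depend on $i$, because $I'$ is independent of $(\omega,I,M)$. Their sum is $b_\theta$. □

## B Upper Bounds

Both policies use $\varepsilon=\min\{1,(H^2/(\lambda^2T))^{1/3}\}$, with $\varepsilon=1$ when $\lambda=0$. Checking the two cases of the minimum gives

$$2\lambda\varepsilon T+H\sqrt{T/\varepsilon}\le3\big(H\sqrt T+\lambda^{1/3}H^{2/3}T^{2/3}\big). \tag{B.1}$$

### B.1 Proofs of Theorem 2 and Corollary 2

Let $R=G+2\tau\sqrt{\log T}$. In round $t$, play the resampled mixture with weights $p_t(i)\propto\exp(-\eta\sum_{s<t}\hat\ell_s(i))$, where

$$\hat\ell_t(i)=\frac{\mathbf 1\{\text{resampling},\,I'=i\}}{\varepsilon p_t(i)}\,(R-y_t)$$

and $y_t$ is $\langle r_J(\omega_t),Z_t\rangle$ clipped to $[-R,R]$. Since $|L|\le G$, the Gaussian tail bound shows that clipping changes the mean by at most $\tau T^{-2}$. By Lemma 1(c), conditionally on the past,

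$$\Big|\,\mathbb E\hat\ell_t(i)-R+\frac{\widetilde V_{\theta_t}(i)+b_{\theta_t}}m\Big|\le\frac{\tau}{T^2},\qquad \mathbb E\sum_ip_t(i)\hat\ell_t(i)^2\le\frac{4R^2N}\varepsilon .$$

For nonnegative losses, exponential weights satisfies

$$\sum_t\big(\langle p_t,\hat\ell_t\rangle-\hat\ell_t(i)\big)\le\frac{\log N}\eta+\frac\eta2\sum_{t,j}p_t(j)\hat\ell_t(j)^2 .$$

Take expectations, optimize $\eta$, and use Lemma 1(a). We obtain

$$\mathbb E\sum_t\big[\widetilde V_{\theta_t}(i)-V_{\theta_t}(\sigma_t)\big]\le m\Big(3R\sqrt{\frac{NT\log N}\varepsilon}+\frac{2\tau}T\Big)\le GH\sqrt{T/\varepsilon}.$$

Lemma 1(b) adds at most $2G\lambda\varepsilon T$, and (B.1) proves Theorem 2. □

For Corollary 2, the Arzelà–Ascoli theorem gives a finite $\delta$-net of the Lipschitz family in the uniform norm on $(F,\psi)$. For games within distance $\delta$, Lemma 3 applies with $|Y_g-X_g|\le(1+\lambda)\delta$. Their values thus differ by at most $C\delta$ at every experiment.

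Choose a $\delta$-optimal experiment for each net point and apply Theorem 2 to this library. The resulting regret is at most $C\delta T+o(T)$, uniformly over the family, and $\delta$ is arbitrary. Necessity follows from Appendix C.3, because the family contains $\mathcal G_\lambda$. □

### B.2 Proof of Theorem 3

**Step 1: approximation of the responses.** Let $\phi(\omega,L)\in\mathbb R^k$ list the products of state indicators with monomials in $L$ of degree at most $D$. Let $S$ be the convex hull of its range.

We can write $\psi=\Psi\phi$. The matrix $\Psi$ has norm at most $C$, because $|\psi|\le1$ and all norms on this polynomial space are equivalent. Let $\Pi$ extract the degree-zero coordinates, and define

$$f_g^\theta(s)=F_g(\Pi s,\Psi s),\qquad s\in S .$$

For any random load $L'$ with values in $G\mathbb B$,

$$F_g\big(\mu_g,\mathbb E_g\psi(\omega,L')\big)=f_g^\theta\big(\mathbb E_g\phi(\omega,L')\big). \tag{B.2}$$

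Along segments in $S$, the $j$th derivative of $f_g^\theta$ is bounded by $A_1^j(j!)^2$ for a constant $A_1$. Put $q=\lceil2\log_2T\rceil$, and partition $S$ into $O(q^k)$ pieces of diameter at most $1/(2A_1q)$. On each piece, a Taylor polynomial of degree $q-1$ has error at most $q!/(2q)^q\le T^{-2}$.

There is consequently one linear space $\mathcal H$, of dimension $d\le C(\log T)^{2k}$, such that every $f^\theta=(f_g^\theta)_g$ has an approximant $\bar f^\theta\in\mathcal H$ with $\|f^\theta-\bar f^\theta\|_\infty\le T^{-2}$. Here $\|h\|_\infty=\max_g\sup_S|h_g|$.

**Step 2: reduction to a finite family.** Let $\mathcal M\subset\mathcal G_\lambda$ be a maximal set whose functions $f^\theta$ are $4T^{-2}$-separated. Their approximants are $2T^{-2}$-separated in a ball of radius 2. A volume comparison gives $|\mathcal M|\le(1+2T^2)^d$.

Every game is within $4T^{-2}$ of a member of $\mathcal M$. By (B.2) and Lemma 3, the two games have loads within $CT^{-2}$ in $L^2$, and values within $CT^{-2}$, at every experiment. Under any policy, their history laws have KL divergence at most $CT^{-3}$. By Pinsker's inequality, their regrets differ by at most $C$. We may therefore assume that the true game $\theta^\star$ lies in $\mathcal M$.

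**Step 3: the policy.** For each $\theta\in\mathcal M$, fix an experiment $\gamma_\theta$ with $\Delta_\theta(\gamma_\theta)\le1/T$. Let $\ell_t(\theta)$ be the log-likelihood of the observations before round $t$. Put $\iota=\log(T|\mathcal M|)$ and

$$\mathcal M_t=\{\theta\in\mathcal M:\ell_t(\theta)\ge\max\nolimits_{\mathcal M}\ell_t-\iota\}.$$

Choose $\theta_t,\theta_t'\in\mathcal M_t$ to maximize

$$W(\theta,\theta')=\big[V_\theta(\gamma_\theta)-V_\theta(\gamma_{\theta'})\big]-\big[V_{\theta'}(\gamma_\theta)-V_{\theta'}(\gamma_{\theta'})\big],$$

and call the maximum $W_t$. Play the resampled mixture $\sigma_t$ of $\gamma_{\theta_t}$ and $\gamma_{\theta'_t}$ with equal weights.

**Step 4: confidence sets.** Let $e_t(\theta)=\|L^\theta-L^{\theta^\star}\|$ under $\sigma_t$. The conditional mean of the square root of the one-round likelihood ratio is

$$\mathbb E\exp\big(-|L^\theta-L^{\theta^\star}|^2/(8\tau^2)\big)\le\exp(-c\,e_t(\theta)^2),$$

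where we used $|L^\theta-L^{\theta^\star}|\le2G$. Hence both

$$\exp\big(\ell_t(\theta)-\ell_t(\theta^\star)\big)\quad\text{and}\quad\exp\Big(\tfrac12\big(\ell_t(\theta)-\ell_t(\theta^\star)\big)+c\sum_{s<t}e_s(\theta)^2\Big)$$

are nonnegative supermartingales starting at one. By Ville's inequality and a union bound, all of them remain below $e^\iota$ with probability at least $1-2/T$. On this event, for every $t$,

$$\theta^\star\in\mathcal M_t,\qquad \sum_{s<t}e_s(\theta)^2\le C\iota\quad\text{for all }\theta\in\mathcal M_t. \tag{B.3}$$

The complementary event contributes at most $4G$ to expected regret.

**Step 5: regret in one round.** Put $\bar e_t=\max_{\theta\in\mathcal M_t}e_t(\theta)$. For $\theta\in\mathcal M_t$, the near-optimality of $\gamma_\theta$ and $\gamma_{\theta^\star}$ gives

$$\Delta_{\theta^\star}(\gamma_\theta)\le W(\theta^\star,\theta)+2/T\le W_t+2/T .$$

Apply Lemma 1(b,c) to $\sigma_t$ in the games $\theta_t$ and $\theta'_t$. The shifts cancel within each bracket of $W$, so

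$$W_t\le8G\lambda\varepsilon+2m\,\mathbb E\big[|L^{\theta_t}-L^{\theta'_t}|\ \big|\ \text{resampling}\big]\le8G\lambda\varepsilon+4G\bar e_t/\sqrt\varepsilon .$$

The last step uses Cauchy–Schwarz and the triangle inequality. Lemma 1(a,b), applied in the true game, now gives

$$\Delta_{\theta^\star}(\sigma_t)\le10G\lambda\varepsilon+4G\bar e_t/\sqrt\varepsilon+2/T. \tag{B.4}$$

If $m=1$, the first term is absent.

**Step 6: summing the prediction errors.** Let $s_{g,t}=\mathbb E_g\phi(\omega,L^{\theta^\star})$ under $\sigma_t$. These statistics are used only in the analysis. By John's theorem, $\mathcal H$ has Euclidean coordinates with $\|h\|_\infty\le|h|\le\sqrt d\,\|h\|_\infty$. Define matrices $P_t$ and $\Sigma_t$ by

$$h^\top P_th=\Big\|\sum_gh_g(s_{g,t})\Big\|^2,\qquad \Sigma_t=G^2I+\sum_{s<t}P_s .$$

Each $P_t$ is positive semidefinite with norm at most $G^2$. For $h=\bar f^\theta-\bar f^{\theta^\star}$, equation (B.2) and Lemma 3 give

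$$e_t(\theta)^2\le C\,h^\top P_th+CT^{-4},\qquad h^\top P_th\le C\,e_t(\theta)^2+CT^{-4}.$$

Also $|h|^2\le16d$. For $\theta\in\mathcal M_t$, (B.3) therefore implies $h^\top\Sigma_th\le C(\iota+d)$.

The largest eigenvalue of $\Sigma_t^{-1}P_t$ is at most one. Since $x\le2\log(1+x)$ on $[0,1]$, it is also at most $2\log(\det\Sigma_{t+1}/\det\Sigma_t)$. Summing gives

$$\sum_t\bar e_t^{\,2}\le C(\iota+d)\log\frac{\det\Sigma_{T+1}}{\det\Sigma_1}+C\le C(\iota+d)\,d\log(1+T)\le CH^2 .$$

By (B.4) and Cauchy–Schwarz, regret is at most $C(\lambda\varepsilon T+H\sqrt{T/\varepsilon})$. Equation (B.1) proves the general bound. For $m=1$, take $\varepsilon=1$ instead. □

## C Lower Bounds for Theorem 1

### C.1 A two-point bound

For two games $\theta_\pm$, the one-round divergence is $\mathrm{KL}(\gamma)=\|L_+-L_-\|^2/(2\tau^2)$. The following is a form of Le Cam's method.

**Lemma 4.** *Suppose $a>0$, $b\ge0$, $abT\le1/4$, and every feasible $\gamma$ satisfies*

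$$\Delta_+(\gamma)+\Delta_-(\gamma)\ge a,\qquad \mathrm{KL}(\gamma)\le b\,(\Delta_+(\gamma)+a).$$

*Then every policy has regret at least $aT/8$ in one of the two games.*

*Proof.* We may assume that the regret in $\theta_+$ is at most $aT$. The chain rule then bounds the history divergence by $2abT\le1/2$, so the total variation distance is at most $1/2$.

Let $E$ be the event that $\sum_t\Delta_+(\gamma_t)\ge aT/2$. On its complement, $\sum_t\Delta_-(\gamma_t)\ge aT/2$. The two regrets therefore sum to at least $\frac{aT}2(\mathbb P_+(E)+\mathbb P_-(E^c))\ge aT/4$. □

### C.2 A common construction and the $\sqrt T$ bound

Suppose we are given finitely many affine maps on $\Delta(\Omega)$, none identically zero. A generic small $v\ne0$ tangent to the simplex gives interior beliefs $\mu^0=\nu+v$ and $\mu^1=\nu-v$ at which none of them vanishes.

Let $U_0,U_1$ be neighborhoods of these beliefs with disjoint closures, as small as needed. Choose smooth cutoffs $\chi_i$ with values in $[0,1]$, supported in $U_i$ and equal to one near $\mu^i$. Put $\chi=\chi_0+\chi_1$.

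Let $\gamma^1$ be the public experiment with posteriors $\mu^0$ and $\mu^1$. Let $\gamma^2$ have posteriors $\mu^0$ and $\mu^1-sv$, for small $s>0$. Under both, $\chi=1$ almost surely. They induce $\mu^0$ with different probabilities, namely $1/2$ and $(1+s)/(2+s)$.

We take the cutoffs in the Gevrey class of order $3/2$, whose members have $j$th derivatives bounded by $C^{j+1}(j!)^{3/2}$ on compact sets. This class contains such cutoffs and is closed under sums, products and division by nonvanishing members (Rodino, 1993). Since $C^{j+1}(j!)^{3/2}\le C'(j!)^2$, a sufficiently small multiple of any member satisfies (A3) and the range constraint with room to spare.

In all constructions below, $\psi=L/G$ and unspecified responses are zero.

For the $\sqrt T$ bound, choose $g$ with $r_g\ne0$ and apply the construction to $r_g$. Take a unit vector $e$ with $\langle e,r_g(\mu^0)\rangle\ne0$, and let $F_g=\pm\delta\chi_0(\mu)e$. Then $V_-=-V_+$, and $|V_+(\gamma^1)-V_+(\gamma^2)|=c\delta$. Hence $\Delta_++\Delta_-\ge c\delta$, while $\mathrm{KL}\le2\delta^2/\tau^2$. Lemma 4, with $\delta$ a small multiple of $T^{-1/2}$, gives regret at least $c\sqrt T$.

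### C.3 Linear regret for incompatible objectives

Suppose $1\succeq2$ and $\rho=r_2-r_1\ne0$. Choose $\beta>0$ with $2G\beta\le\min\{\lambda,1\}$ and $\bar r=r_2+\beta\rho\ne0$. Apply the common construction to $\rho$ and $\bar r$.

Since $n\ge2$, there are linearly independent $v_0,v_1$ such that $\langle\bar r(\mu^i),v_i\rangle\ne0$ and $v_1$ is not parallel to $\rho(\mu^0)$. There is then a unit vector $u\perp v_1$ with $\langle u,v_0\rangle\ne0$ and $\langle u,\rho(\mu^0)\rangle\ne0$. For small neighborhoods $U_i$ and small $\kappa>0$, set

$$x(\mu)=\kappa\sum_i\chi_i(\mu)\frac{v_i}{\langle\bar r(\mu),v_i\rangle},\qquad B_\pm=\beta(I\pm uu^\top).$$

The two games in (2) with these choices belong to $\mathcal G_\lambda$. They have the same aggregate load under every feasible experiment, and their values are

$$V_\pm(\gamma)=\kappa\,\mathbb E\chi(\mu_2)\pm\beta\,\mathbb E\big[\langle u,\rho(\mu_2)\rangle\langle u,x(\mu_2)\rangle\big].$$

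At $\gamma^1$ and $\gamma^2$, the first term equals $\kappa$. The second expectation is a fixed nonzero multiple of the probability of $\mu^0$, so it differs between the two experiments. Thus $V_+^\star+V_-^\star\ge2\kappa+a$ for a constant $a>0$. Every experiment satisfies $V_++V_-\le2\kappa$. Lemma 4, with $b=0$, gives regret at least $aT/8$. The matching upper bound is the trivial bound $2GT$.

### C.4 The $T^{2/3}$ bound for unequal rewards

Relabel the classes so that $r_1\ne r_2$ and $r_1\ne0$. The argument applies to every architecture. We build a game that penalizes giving the two classes different beliefs, and then hide a perturbation that only such differences reveal.

**Step 1: choice of vectors.** Apply the common construction to $r_1$, to $r_1-r_2$, and also to $r_2$ if it is nonzero. Choose $k_0,k_1\in\mathbb R^n$ with $\langle k_i,r_1(\mu^i)\rangle<0$. Put $o_i=r_2(\mu^i)$ if $r_2\ne0$, and $o_i=k_i$ otherwise.

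Since $n\ge2$, a generic choice makes $k_0-k_1$ linearly independent of each $o_i$. There are then vectors $v_i$ with

$$\langle k_i-k_{1-i},v_i\rangle>0,\qquad\langle o_i,v_i\rangle>0 .$$

Choose $U_i$ so that $\langle k_i,r_1(\mu)\rangle<0$ on its closure. If $r_2\ne0$, also require $\langle r_2(\mu),v_i\rangle>0$ there. For all small $\beta>0$, the denominator in

$$y_i(\mu)=\frac{v_i}{\langle\beta k_i+r_2(\mu),v_i\rangle}$$

is then positive on the closure of $U_i$.

**Step 2: the base game.** Let $K=1+\max_i\sup_{U_i}|\langle\beta k_i,y_i\rangle|$. Define the following functions of $\mu$:

$$x=\kappa\sum_i\chi_iy_i,\qquad B=\beta\sum_i\chi_i\frac{k_ik_i^\top}{|\langle k_i,r_1\rangle|},\qquad u=\kappa K\chi\,\frac{r_1}{|r_1|^2}.$$

Set $F_1(\mu,z)=(I-B)^{-1}(u-GBz)$ and $F_2(\mu,z)=x$.

The matrix $-\partial_zF_1=G(I-B)^{-1}B$ is symmetric and positive semidefinite. It is $\beta$ times a function whose Gevrey bounds are uniform for small $\beta$. Fixing first $\beta$ and then $\kappa$ small enough therefore gives a game $\theta_0\in\mathcal G_\lambda$, with slack in (A3) and in the range constraint.

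Its equilibrium is $X_2=x(\mu_2)$ and $X_1=u(\mu_1)-B(\mu_1)\mathbb E_1X_2$. Since $Br_1=-\beta\sum_i\chi_ik_i$, we have $V_0=\kappa\,\mathbb E\Phi$, where

$$\Phi=K\chi(\mu_1)+\Big\langle\beta\sum_i\chi_i(\mu_1)k_i+r_2(\mu_2),\ \sum_l\chi_l(\mu_2)y_l(\mu_2)\Big\rangle .$$

**Step 3: different beliefs are costly.** Write $p_i=\chi_i(\mu_1)$, $q_i=\chi_i(\mu_2)$, and $\bar p=1-p_0-p_1$. If $\mu_2\in U_l$, the identity $\langle\beta k_l+r_2,y_l\rangle=1$ gives

$$\begin{aligned}K+1-\Phi&=\bar p\,\big(K+q_l\langle\beta k_l,y_l\rangle\big)+(1-q_l)+\beta q_lp_{1-l}\langle k_l-k_{1-l},y_l\rangle\\&\ge\bar p+(1-q_l)+c\,q_lp_{1-l}.\end{aligned}$$

For $l=0$, we have $|p_0-q_0|\le\bar p+p_1+(1-q_0)$. For $l=1$, we have $|p_0-q_0|=p_0$. Since $p_{1-l}\le q_lp_{1-l}+(1-q_l)$, both cases give

$$|p_0-q_0|\le\bar p+2(1-q_l)+q_lp_{1-l}.$$

If $\mu_2$ lies in neither neighborhood, then $K+1-\Phi\ge1$. In every case, $K+1-\Phi\ge c|p_0-q_0|^2$.

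Put $\bar V=\kappa(K+1)$ and $Q(\gamma)=\|\chi_0(\mu_1)-\chi_0(\mu_2)\|$. We have shown that

$$V_0(\gamma)\le\bar V-c\,Q(\gamma)^2. \tag{C.1}$$

At $\gamma^1$ and $\gamma^2$, we have $V_0=\bar V$ and $Q=0$.

**Step 4: the hidden perturbation.** Choose a unit vector $e$ with $\langle e,(r_1-r_2)(\mu^0)\rangle\ne0$. Obtain $\theta_\pm$ by adding $\pm\delta\chi_0e$ to $F_1$ and $\mp\delta\chi_0e$ to $F_2$. These games lie in $\mathcal G_\lambda$ for small $\delta$.

In Lemma 3, applied to $\theta_0$ and $\theta_\pm$, the residual has norm $\|U\|=\delta Q$. Therefore

$$\mathrm{KL}(\gamma)\le C\delta^2Q^2,\qquad|V_\pm-V_0\mp\delta W|\le C\delta Q,$$

where

$$W(\gamma)=\mathbb E\big[\chi_0(\mu_1)\langle e,r_1(\mu_1)\rangle-\chi_0(\mu_2)\langle e,r_2(\mu_2)\rangle\big].$$

The number $w=|W(\gamma^1)-W(\gamma^2)|$ is positive, and $V_+^\star+V_-^\star\ge2\bar V+\delta w$. By (C.1), every experiment satisfies

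$$V_++V_-\le2\bar V-2cQ^2+2C\delta Q\le2\bar V+C'\delta^2 .$$

For small $\delta$, it follows that $\Delta_++\Delta_-\ge a:=\delta w/2$.

Since $|W|\le2$ and $Q\le1$, (C.1) also gives $\Delta_+\ge cQ^2-C\delta$. Hence $\mathrm{KL}\le C\delta^2(\Delta_++a)$. Lemma 4, with $\delta$ a small multiple of $T^{-1/3}$, gives regret at least $cT^{2/3}$. This completes the proof of Theorem 1. □

## D Proof of Theorem 4

### D.1 Upper bounds

With pairwise incomparable channel sets, every objective is compatible and Theorem 3 applies. The linear upper bound is trivial. It remains to prove the bound $\widetilde O(T^{2/3}+\lambda T)$ for distinct channel sets.

Define

$$E_g(\mu)=\sum_{h\succeq g}F_h(\mu,0)+\sum_{h\not\succeq g}F_h(\nu,0).$$

To estimate $E_g(\mu)$, let $\nu_{\min}=\min_\omega\nu(\omega)$, and draw a bit that equals one with probability $\nu_{\min}\mu(\omega)/\nu(\omega)$. Send it to every class $h\succeq g$, and send a constant message to the other classes. This experiment is feasible by transitivity.

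The bit equals one with probability $\nu_{\min}$ and then induces posterior $\mu$. On that event, $|L-E_g(\mu)|\le G\lambda$. Averaging $Z\,\mathbf 1\{\text{bit}=1\}/\nu_{\min}$ over $\lceil T^{2/3}\rceil$ rounds thus estimates $E_g(\mu)$, with bias at most $G\lambda$ and sub-Gaussian error of scale $CT^{-1/3}$.

As in Step 1 of Appendix B.2, the coordinates of $E_g$ are within $GT^{-2}$ of a fixed space of piecewise polynomials of dimension $d_0=\widetilde O(1)$. Choose $d_0$ nodes at which the absolute determinant of the evaluation matrix of a basis is at least half its supremum. By Cramer's rule, the Lagrange basis for these nodes is bounded by 2.

Estimate every $E_g$ at every node and interpolate. This takes $\widetilde O(T^{2/3})$ rounds. If that exceeds $T$, the claimed bound is trivial. Otherwise, with probability at least $1-1/T$, every $E_g$ is estimated uniformly to within $\widetilde O(\lambda+T^{-1/3})$.

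Because the channel sets are distinct, the matrix $(\mathbf 1\{h\succeq g\})_{g,h}$ is triangular with unit diagonal in a suitable ordering. Inverting it recovers each $F_g(\cdot,0)$ to the same order of accuracy, up to an additive constant vector. Such constants shift the values of all experiments equally.

Since $|X_g-F_g(\mu_g,0)|\le\lambda$, the sender now knows all value differences to within $\widetilde O(\lambda+T^{-1/3})$. Committing to a $1/T$-optimal experiment for the estimates proves the bound.

### D.2 Lower bounds

We apply Lemma 4 to the family (3). Put $v=\mathbb E\zeta^2>0$ and $Q=\|\xi_1-\xi_2\|$, and let $\delta\le1/2$. Full public disclosure gives $Q=0$ and $\|\xi_g\|^2=v$. No disclosure gives value zero.

**The term $\sqrt T$.** Take $w=(1,0)$, $\beta=\alpha_2=0$, and $\alpha_1=\pm\delta$. Then $V_\pm=\pm\delta\|\xi_1\|^2$, so $\Delta_++\Delta_-=\delta v$ and $\mathrm{KL}\le C\delta^2$. Choose $\delta=cT^{-1/2}$.

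**The term $\lambda^{1/3}T^{2/3}$.** Assume $\lambda>0$, and take

$$\beta=\bar\beta,\qquad w=\Big(1,\frac{\beta}{2(1+\beta)}\Big),\qquad\alpha_1=-\frac\beta2\pm\delta,\qquad\alpha_2=-(1\pm\delta).$$

Equation (3) becomes

$$V_\pm=-\tfrac\beta2(1\pm\delta)Q^2\pm\delta\big(1+\tfrac\beta2\big)\|\xi_1\|^2 .$$

Thus $\Delta_++\Delta_-\ge\delta v$ and $\Delta_+\ge\beta Q^2/2$.

Conditional expectation is an orthogonal projection, so $\|\xi_2-\mathbb E_1\xi_2\|\le Q$. Hence $\|L_+-L_-\|\le2\delta(1+\beta)Q$, and $\mathrm{KL}\le C\delta^2\Delta_+/\beta$. Choosing $\delta=c(\beta/T)^{1/3}$ gives regret at least $c\lambda^{1/3}T^{2/3}$.

For the remaining terms, suppose $1\succeq2$ and take $w=(1,-1)$. Then $\mathbb E_1\xi_2=\xi_2$ and $\mathbb E[\xi_1\xi_2]=\|\xi_2\|^2$. Equation (3) reduces to

$$L=\alpha_1\xi_1+\alpha_2\xi_2,\qquad V=\alpha_1Q^2+\big(\alpha_1-(1+2\beta)\alpha_2\big)\|\xi_2\|^2 .$$

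**The term $\lambda T$.** Take $\alpha_1=-(1+\bar\beta)$ and $\alpha_2=-1$. Let $\beta=\bar\beta$ in $\theta_+$ and $\beta=0$ in $\theta_-$. The feedback laws coincide, and

$$V_\pm=-(1+\bar\beta)Q^2\pm\bar\beta\|\xi_2\|^2 .$$

Lemma 4 gives regret at least $\bar\beta vT/8$.

**The terms $T^{2/3}$ and $T$.** Take $\beta=0$, $\alpha_1=-1\pm\delta$, and $\alpha_2=-1\mp\delta$. Then

$$V_\pm=-(1\mp\delta)Q^2\pm2\delta\|\xi_2\|^2,\qquad\mathrm{KL}=2\delta^2Q^2/\tau^2 .$$

Here $\Delta_++\Delta_-\ge2\delta v$ and $\Delta_+\ge Q^2/2$. Choosing $\delta=cT^{-1/3}$ gives regret at least $cT^{2/3}$.

If $\mathcal C_1=\mathcal C_2$, then $Q=0$ for every feasible experiment. The same pair, with $\delta=1/2$, then gives regret at least $vT/8$. □
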